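\documentclass[runningheads,envcountsame,envcountsect,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\renewcommand{\qed}{\hfill$\Box$}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\Val}{\mathcal{V}\m{al}}
\newcommand{\Var}{\mathcal{V}\m{ar}}
\newcommand{\xM}{\mathcal{M}}
\newcommand{\inst}[1]{[\![#1]\!]}
\newcommand{\CT}[3]{\mathrm{\Pi}#1.\ #2~[\,#3\,]}
\newcommand{\lhs}{\mathrm{lhs}}
\newcommand{\rhs}{\mathrm{rhs}}
\newcommand{\sub}{\mathrel{\substack{\textstyle\subset\\[-0.2ex]\textstyle\sim}}}
\newcommand{\EXPS}{\textup{EXPSPACE}}
\newcommand{\TEXP}{\textup{2EXPTIME}}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\begin{document}
\title{Unifying Logically Constrained Terms\\ Modulo Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unifying Logically Constrained Terms Modulo Equivalence}
\institute{}
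\maketitle

\begin{abstract}
Takahata, Sch\"opf, Nishida, and Aoto characterized when two logically
constrained terms are equivalent. We ask when two terms under a shared
constraint can be \emph{made} equivalent, by instantiating variables and
strengthening the constraint. We determine the complexity of this problem for
theories that consist of finite sorts, pure equality, and the order of the
rationals. It is \EXPS-complete for one equation and \TEXP-complete for two or
more, and solvable problems have most general solutions. The lower bounds need
only Boolean constraints and linear terms. For the same theories, a constrained
rewrite rule can be applied forever at the root if and only if its two sides are
unifiable modulo subsumption, and this is \EXPS-complete as well. Over linear
integer arithmetic, both kinds of unifiability are undecidable and most general
solutions may fail to exist.
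\end{abstract}

\section{Introduction}

Programs compute both with trees and with built-in data such as Booleans and
numbers. Logically constrained term rewrite systems (LCTRSs)~\cite{KN13} model
the former by terms and the latter by constraints over a background theory.
They have been used for program verification~\cite{FKN17}, and their
confluence~\cite{SM23}, termination~\cite{K16,MNKS23}, and
non-termination~\cite{NW18} have been studied.

Many of these analyses operate on \emph{constrained terms}. A constrained term
stands for the set of its instances, and two constrained terms are
\emph{equivalent} if these sets coincide. Takahata et al.~\cite{TSNA25}
introduced existentially constrained terms and used them to characterize
equivalence, which they then applied to constrained rewriting~\cite{TSNA25b}.
This settles the word problem for equivalence, relative to the background
theory. We are not aware of any work on the corresponding \emph{unification
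problem}: can two terms that share variables and a constraint be specialized so
that they become equivalent? For example, over the integers no instance of
\[
 \m{f}(\m{g}(x),z) \approx \m{f}(z,\m{g}(y)) \quad [\,x+y=1 \land x\le 5\,]
\]
has identical sides, and the two sides are not equivalent. They become
equivalent if we replace $z$ by $\m{g}(v)$ and restrict $x$ and $v$ to the
interval $[-4,5]$. If the equation is read as a rewrite rule, we have found a
constrained term that the rule maps onto itself.

In this paper, we study this problem together with its one-sided version, in
which each right-hand side only has to be subsumed by its left-hand side. For
every fixed \emph{tame} model, that is, one that consists of finite sorts, pure
equality, and the order of the rationals, we obtain the following
classification.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
unifiability & one equation & two or more equations\\
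\hline
modulo equivalence & \EXPS-complete & \TEXP-complete\\
modulo subsumption & \EXPS-complete & undecidable\\
\hline
\end{tabular}
\end{center}
The undecidable entry is inherited from semi-unification~\cite{KTU93,D22}; the
other three are our main results. They arise from the interaction of terms with
constraints. For plain terms, unifiability modulo equivalence is ordinary
unifiability. If all variables stand for values, it is in PSPACE for one
equation and in EXPTIME in general. The extra exponential appears because two
linear terms with $m$ term variables implement a queue of length $2^m$, which
the constraint can read and write.

The one-sided version has an application to non-termination. Semi-unification
of a single pair of terms is a classical polynomial-time loop test for
unconstrained rules~\cite{KMNS91,OS04,AI13}. For constrained rules and clauses,
sufficient conditions are known for non-termination~\cite{PM09,NW18}, and for
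termination of a single self-loop over bit vectors~\cite{MNKS23}. Over tame
models we obtain a necessary and sufficient condition for a single rule applied
at the root, and its exact complexity.

We proceed as follows. Section~\ref{sec:prelim} recalls what we need
from~\cite{TSNA25}, and Section~\ref{sec:def} defines the two unification
problems. In Section~\ref{sec:mgu} we study most general unifiers.
Sections~\ref{sec:equiv} and~\ref{sec:sub} characterize unifiability over
arbitrary models and derive the upper bounds for tame ones. The matching lower
bounds are proved in Section~\ref{sec:lower}.

\section{Preliminaries}
\label{sec:prelim}

We follow the setting of~\cite{TSNA25} and refer to~\cite{BN98} for terms,
positions, and syntactic unification.

The signature is many-sorted and is divided into a theory part and a term part.
The theory part is interpreted in a fixed model $\xM$. It contains the sort
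$\m{Bool}$ with the usual connectives, equality on every theory sort, and a
constant for every element of $\xM$. These constants are the \emph{values}, and
$\Val$ is the set of values. For a finite set $X$ of variables of theory sorts,
$\Val^X$ is the set of sort-preserving maps $X\to\Val$. In decision problems,
the term symbols are part of the input.

An \emph{existential constraint} $\Phi$ has the form $\exists\vec x.\,\varphi$,
where $\varphi$ is a term of sort $\m{Bool}$ built from theory symbols and
variables. An \emph{existentially constrained term}, or \emph{constrained term}
for short, is a triple $A=\CT{X}{s}{\Phi}$. Here $X\subseteq\Var(s)$ is a set of
variables of theory sorts that contains the free variables of $\Phi$, and no
bound variable of $\Phi$ occurs in $s$. The variables in $X$ are called
\emph{logical}. A substitution $\sigma$ \emph{respects} $A$ if it maps $X$ to
values that satisfy $\Phi$; the other variables may be mapped to arbitrary
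terms. We put $\inst{A}=\{s\sigma\mid\sigma\text{ respects }A\}$. Then $A$ is
\emph{satisfiable} if $\inst A\neq\varnothing$, \emph{subsumed} by $B$ (written
$A\sub B$) if $\inst A\subseteq\inst B$, and \emph{equivalent} to $B$ (written
$A\sim B$) if $\inst A=\inst B$. It is \emph{pattern-general} if $s$ contains no
value and each logical variable occurs in $s$ only once.

\begin{proposition}[\cite{TSNA25}]
\label{prop:source}
\begin{enumerate}
\item Every constrained term is equivalent to a pattern-general one.
\item If $\CT{X}{s}{\Phi}$ and $\CT{Y}{t}{\Psi}$ are satisfiable,
pattern-general, and equivalent, then $s\delta=t$ and $\delta(X)=Y$ for some
renaming $\delta$.
\end{enumerate}
\end{proposition}
The transformation behind (1) puts a fresh variable at every position of a value
or a logical variable and adds the corresponding equalities to the constraint.
It takes polynomial time.

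For $X\subseteq\Var(s)$ and an arbitrary relation $R\subseteq\Val^X$, we write
$\CT{X}{s}{R}$ for the set $\{s\sigma\mid\sigma|_X\in R\}$. We call $R$
\emph{definable} if it is the set of solutions of an existential constraint; in
this case we regard $\CT XsR$ as a constrained term. Finite relations are
definable, and definable relations are closed under projection, renaming, and
finite union.

\begin{definition}[Tame Model]
The model $\xM$ is \emph{tame} if (1) there are finitely many theory sorts and
finitely many theory symbols other than values, (2) every infinite theory sort
is interpreted as $\mathbb{Q}$, and (3) apart from values, the only theory
symbols involving an infinite sort are its equality and, optionally, its
order~$<$.
\end{definition}
For example, Booleans together with bit vectors of a fixed width form a tame
model.

Let $\xM$ be tame and $C$ a finite set of values. Let $G_C$ be the group of
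sort-preserving permutations of $\Val$ that fix $C$ and the finite sorts
pointwise and preserve $<$ where it is present. These permutations preserve
every constraint whose values lie in $C$. We call the orbits of $G_C$ on tuples
of values \emph{types}. The following facts are standard. A type is determined
by the entries of finite sort and by the comparisons among the other entries and
the members of $C$. Hence a type in $\Val^Y$ is definable and has a description
of size polynomial in $|Y|+|C|$. From this description one can compute the type
of a subtuple in polynomial time. Whether a type satisfies an existential
constraint with values in $C$ can be decided in NP, by guessing an extension to
the bound variables.

\section{Unifiers Modulo Equivalence and Subsumption}
\label{sec:def}

In this section, we define our unification problems. Existential quantifiers
allow us to view each side of an equation as a constrained term of its own.

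\begin{definition}[Constrained Subterm]
Let $A=\CT{X}{s}{\exists\vec x.\,\varphi}$ and let $p$ be a position of $s$. We
define $A|_p=\CT{(X\cap\Var(s|_p))}{s|_p}{\exists\vec x,\vec z.\,\varphi}$,
where $\vec z$ lists the free variables of the constraint that do not occur in
$s|_p$.
\end{definition}
With the notation $S|_p=\{u|_p\mid u\in S\}$, we have $\inst{A|_p}=\inst A|_p$.

\begin{definition}[Problem and Unifier]
\label{def:unifier}
A \emph{problem with $k$ equations} is a constrained term $P=\CT Xw\Phi$ with
$w=\langle s_1,t_1,\dots,s_k,t_k\rangle$, where $\langle\cdots\rangle$ is a
fresh term symbol and $s_i,t_i$ have the same sort. We also write $w$ as
$s_1\approx t_1,\dots,s_k\approx t_k$, and we put $\lhs_i(P)=P|_{2i-1}$ and
$\rhs_i(P)=P|_{2i}$. Let ${\bowtie}\in\{{\sim},{\sub}\}$. A
\emph{$\bowtie$-unifier} of $P$ is a satisfiable problem $U\sub P$ such that
$\rhs_i(U)\bowtie\lhs_i(U)$ for all $i$. It is \emph{most general} if it
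subsumes every $\bowtie$-unifier of $P$.
\end{definition}
Every $\sim$-unifier is a $\sub$-unifier. Both notions depend only on $\inst P$.
By Proposition~\ref{prop:source}, we therefore \emph{assume from now on that $w$
contains no value}. The letters $P,X,w,\Phi,s_i,t_i$ keep the meaning they have
in Definition~\ref{def:unifier}.

\begin{example}
\label{ex:main}
Over the integers, consider the problem
\[
 P=\CT{\{x,y\}}{\m f(\m g(x),z)\approx\m f(z,\m g(y))}{x+y=1\land x\le5}.
\]
Let $\psi$ be $x+y=1\land -4\le x\le 5\land -4\le v\le 5$. Then
\[
 U=\CT{\{x,y,v\}}{\m f(\m g(x),\m g(v))\approx\m f(\m g(v),\m g(y))}{\psi}
\]
is a $\sim$-unifier of $P$, since both of its sides denote
$\{\m f(\m g(i),\m g(j))\mid -4\le i,j\le5\}$. The problem
$\CT{\{x,y\}}{\m g(x)\approx\m g(y)}{x>0\land y=x+1}$ is a $\sub$-unifier of
itself. It has no $\sim$-unifier, because the least value occurring on the left
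cannot occur on the right.
\end{example}

It is useful to drop the requirement that a solution be a constrained term. We
use $\lhs_i$ and $\rhs_i$ also for subsets of $\inst P$.

\begin{definition}[Stable Set]
A non-empty set $S\subseteq\inst P$ is \emph{$\sim$-stable} if
$\rhs_i(S)=\lhs_i(S)$ for all $i$, and \emph{$\sub$-stable} if
$\rhs_i(S)\subseteq\lhs_i(S)$ for all $i$.
\end{definition}
Thus $U$ is a $\bowtie$-unifier if and only if $\inst U$ is $\bowtie$-stable.
The union of a non-empty family of $\bowtie$-stable sets is $\bowtie$-stable.

Two special cases are known. Without logical variables and constraints,
$\sub$-unification is \emph{semi-unification}, which asks for a substitution
$\theta$ such that each $t_i\theta$ is an instance of $s_i\theta$ (see
Corollary~\ref{cor:plain}). At the other extreme, suppose that all sides are
tuples of logical variables. Then a stable set is a team that satisfies
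equiextension or inclusion atoms in the sense of Galliani~\cite{G12}.
Satisfiability of propositional inclusion logic is
EXPTIME-complete~\cite{HKMV19}.

\section{Most General Unifiers}
\label{sec:mgu}

We first show that the largest stable set has the form of a single constrained
term, except that its relation need not be definable. For this we adapt the
least general generalization of Plotkin~\cite{P70} and Reynolds~\cite{R70}.

\begin{definition}[Hull]
For a non-empty family $\mathbf u=(u_j)_{j\in J}$ of terms of one sort, let
\[
g(\mathbf u)=
\begin{cases}
y_{\mathbf u} & \text{if all $u_j$ are values,}\\
f(g(\mathbf u|_1),\dots,g(\mathbf u|_n)) &
  \text{if all $u_j$ have the form $f(\cdots)$ with $f\notin\Val$,}\\
z_{\mathbf u} & \text{otherwise.}
\end{cases}
\]
Here $\mathbf u|_i=(u_j|_i)_{j\in J}$, and the $y_{\mathbf u}$ and
$z_{\mathbf u}$ are pairwise distinct variables. Let $Y$ be the set of variables
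$y_{\mathbf v}$ in $g(\mathbf u)$, and define $\rho_j\in\Val^Y$ by
$\rho_j(y_{\mathbf v})=v_j$. The \emph{hull} of $S=\{u_j\mid j\in J\}$ is the
set $H(S)=\CT{Y}{g(\mathbf u)}{\{\rho_j\mid j\in J\}}$.
\end{definition}
The recursion is bounded by the depth of any one $u_j$, and $g(\mathbf u)$
contains no value.

\begin{lemma}
\label{lem:hull}
\begin{enumerate}
\item $S\subseteq H(S)$.
\item If $s$ contains no value and $S\subseteq\CT XsQ$, then $g(\mathbf u)$ is
an instance of $s$ and $H(S)\subseteq\CT XsQ$. In particular, $H(S)$ does not
depend on the enumeration of $S$, and $H$ is monotone.
\item If $S\subseteq\inst P$ is $\bowtie$-stable, then so is $H(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Replacing every $y_{\mathbf v}$ and $z_{\mathbf v}$ by $v_j$ turns
$g(\mathbf u)$ into $u_j$.

(2) Write $u_j=s\sigma_j$ with $\sigma_j|_X\in Q$, and let
$\theta(z)=g((z\sigma_j)_{j})$ for $z\in\Var(s)$. As $s$ contains no value,
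induction on $s$ gives $g(\mathbf u)=s\theta$. For $x\in X$, the term $x\theta$
is the variable $y_{\mathbf v}$ with $\mathbf v=(x\sigma_j)_j$. Hence
$\gamma|_Y=\rho_j$ implies $x\theta\gamma=x\sigma_j$ for all $x\in X$, and so
$s\theta\gamma\in\CT XsQ$. The last claim follows by taking a hull for
$\CT XsQ$.

(3) By (2), $H(S)\subseteq\inst P$. For each argument position $i$ of $w$ we
have $g(\mathbf u)|_i=g(\mathbf u|_i)$, and the maps $\rho_j$ for $\mathbf u$
restrict to those for $\mathbf u|_i$. Thus $H(S)|_i=H(S|_i)$, and the claim
follows from monotonicity.
\qed
\end{proof}

\begin{corollary}
\label{cor:plain}
Let $X=\varnothing$. If $P$ has a $\sub$-stable set whose terms contain no
value, then there is a substitution $\theta$ such that $t_i\theta$ is an
instance of $s_i\theta$ for all $i$.
\end{corollary}
\begin{proof}
The hull of the set has no logical variable, so it is the set of all instances
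of some $w\theta$. It is $\sub$-stable and contains $w\theta$ itself.
\qed
\end{proof}

As usual, a set of unifiers is \emph{complete} if every unifier is subsumed by a
member, and \emph{minimal} if no member is subsumed by another one.

\begin{theorem}
\label{thm:mgu}
Let ${\bowtie}\in\{{\sim},{\sub}\}$.
\begin{enumerate}
\item If $\xM$ is tame and $P$ has a $\bowtie$-stable set, then $P$ has a most
general $\bowtie$-unifier of the form $\CT{Y}{w\theta}{\Psi}$.
\item Over any model, any two $\bowtie$-unifiers of $P$ are subsumed by a common
one. Hence a $\bowtie$-unifiable problem has either a most general
$\bowtie$-unifier or no minimal complete set of $\bowtie$-unifiers.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $S$ be the union of all $\bowtie$-stable sets. By Lemma~\ref{lem:hull},
$S=H(S)=\CT{Y}{w\theta}{R}$, where $w\theta$ contains no value. Let $C$ be the
set of values in $\Phi$. The group $G_C$ acts on terms by replacing values. It
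preserves $\inst P$ and maps stable sets to stable sets, so it preserves $S$.
Hence it preserves $R$. Thus $R$ is a finite union of types, and is definable.

(2) Let $U_1,U_2$ be pattern-general $\bowtie$-unifiers. By
Lemma~\ref{lem:hull}, it suffices to show that the relation $R$ of
$H(\inst{U_1}\cup\inst{U_2})=\CT YuR$ is definable. For each $y\in Y$ choose a
position $p_y$ of $y$ in $u$. Every member of $\inst{U_i}$ has a value at $p_y$.
This includes the members in which only logical variables are instantiated, so
$U_i$ has a logical variable at $p_y$. Therefore $R$ is, up to renaming, the
union of a projection of the constraint of $U_1$ and a projection of that of
$U_2$.

Finally, any two members of a minimal complete set are subsumed by a common
member, so the set has only one element.
\qed
\end{proof}

The second alternative in (2) does occur.

\begin{proposition}
\label{prop:lia}
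Let $\xM$ be linear integer arithmetic and ${\bowtie}\in\{{\sim},{\sub}\}$.
Some $\bowtie$-unifiable problem with one equation has no most general
$\bowtie$-unifier, and $\bowtie$-unifiability of one equation is undecidable.
\end{proposition}
\begin{proof}
In both constructions all variables are logical, so that every finite stable set
is the set of instances of a unifier. Consider
$\m f(x,d,n)\approx\m f(x',d,n)$ under
\[
 d>0\land x\ge0\land((x<n\land x'=x+d)\lor(x=n\land x'=0)).
\]
Let $d>0$ and $n\ge0$. If $d$ divides $n$, the cycle through $x=0,d,\dots,n$
gives a $\sim$-unifier whose left-hand side contains $\m f(0,d,n)$. Otherwise no
$\sub$-stable set has this term on the left, since $x$ would eventually exceed
$n$. A most general unifier would thus define divisibility in Presburger
arithmetic, which is impossible.

Next, given a two-counter machine, consider
$\m f(\vec c,i,n)\approx\m f(\vec d,i',n)$. The constraint says that
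$0\le i\le n$ and that one of the following holds: $\vec d$ is the successor of
the non-halting configuration $\vec c$ and $i'=i+1$; or $\vec c$ is halting,
$\vec d$ is the initial configuration, and $i'=0$. If the machine halts, its
computation gives a finite $\sim$-stable set. Conversely, a $\sub$-stable set
gives an infinite sequence of such steps with constant $n$. This sequence takes
the second alternative infinitely often, and between two such steps lies a
halting computation.
\qed
\end{proof}

\section{Characterization of Unifiability Modulo Equivalence}
\label{sec:equiv}

Theorem~\ref{thm:mgu} gives no bound on the size of a unifier. For equivalence,
Proposition~\ref{prop:source} lets us compute a suitable term part by ordinary
unification.

\begin{definition}[Expansion]
The problem $P$ is \emph{compatible} if the equations $s_i\approx t_i$ have a
simultaneous idempotent most general syntactic unifier $\mu$, and $\mu(X)$
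consists of variables. In this case, for $z\in\Var(w)$, we obtain $z\theta$ from
$z\mu$ by putting a fresh variable $z_p$ at every position $p$ with
$z\mu|_p\in\mu(X)$. Let $Y$ be the set of all these variables $z_p$. We call
$w\theta$ the \emph{expansion} of $P$.
\end{definition}
For $x\in X$ we have $x\theta=x_\epsilon$. By idempotence, $x$ itself does not
occur in $w\theta$, so we may identify $x_\epsilon$ with $x$; thus
$X\subseteq Y$. Let $D_i$ be the context obtained from $s_i\mu=t_i\mu$ by
putting holes at the occurrences of variables in $\mu(X)$. Then
\[
 s_i\theta=D_i[\vec a_i]\qquad\text{and}\qquad t_i\theta=D_i[\vec b_i]
\]
for sequences $\vec a_i,\vec b_i$ over $Y$, and $D_i$ contains no variable
of~$Y$.

\begin{example}[Cont'd from Example~\ref{ex:main}]
We have $\mu=\{z\mapsto\m g(x),\,y\mapsto x\}$ and $z\theta=\m g(z_1)$. Hence
$D_1=\m f(\m g(\Box),\m g(\Box))$, $\vec a_1=(x,z_1)$, and $\vec b_1=(z_1,y)$.
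Note that $\mu$ identifies $x$ and $y$, whereas $\theta$ does not.
\end{example}

\begin{theorem}
\label{thm:char}
Over any model, $P$ has a $\sim$-unifier if and only if $P$ is compatible and
there is a non-empty definable relation $R\subseteq\Val^Y$ such that
\begin{enumerate}
\item every $\rho\in R$ satisfies $\Phi$, and
\item $\{\rho(\vec a_i)\mid\rho\in R\}=\{\rho(\vec b_i)\mid\rho\in R\}$ for
all $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the \emph{if} part, take $U=\CT{Y}{w\theta}{R}$. Condition (1) gives
$U\sub P$. Condition (2) gives $\lhs_i(U)\sim\rhs_i(U)$, as both sides have the
context $D_i$.

For the \emph{only-if} part, let $U=\CT Wu\Psi$ be a pattern-general
$\sim$-unifier. Take fresh variables $\star$ and $\circ$ of each sort. For a
term $v$, let $\overline v$ be obtained by replacing all values and all
variables in $W$ by $\star$, and all other variables by $\circ$. The sides of
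$U$ are satisfiable and pattern-general. Hence
Proposition~\ref{prop:source}\,(2) gives
$\overline{u|_{2i-1}}=\overline{u|_{2i}}$.

Choose $\gamma$ that respects $U$ and is the identity outside $W$. Then
$u\gamma=w\sigma$ for some $\sigma$ respecting $P$. Let
$z\nu=\overline{z\sigma}$ for $z\in\Var(w)$. As $w$ contains no value,
$w\nu=\overline{w\sigma}=\overline{u\gamma}=\overline u$. So $\nu$ unifies every
$s_i$ with $t_i$, and $x\nu=\star$ for $x\in X$. Therefore $\mu$ exists,
$z\mu\nu=z\nu$ for all $z\in\Var(w)$, and $x\mu$ is a variable for $x\in X$.
Thus $P$ is compatible.

At every position of $w\theta$ that carries a variable of $Y$, the term
$\overline u=w\mu\nu$ carries $\star$, and so $u$ carries a variable of $W$.
Hence each $w\sigma'\in\inst U$ has values at these positions, and it determines
a map $\rho\in\Val^Y$ by $\rho(z_p)=z\sigma'|_p$. Let $R$ be the set of these
maps. It is non-empty. It is definable, because after choosing one position for
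each $z_p$ it is a renamed projection of $\Psi$. Condition (1) holds since
$U\sub P$. The two sets in (2) are the sets of tuples found at the hole
positions of $D_i$ in the members of $\inst{\lhs_i(U)}$ and of
$\inst{\rhs_i(U)}$, respectively. So they are equal.
\qed
\end{proof}

\begin{corollary}
\label{cor:upper}
Over a tame model, $\sim$-unifiability is in \TEXP, and it is in \EXPS{} for
problems with one equation.
\end{corollary}
\begin{proof}
We test compatibility and write out $\mu$ and the expansion. This takes
exponential time, so $|Y|$ is at most exponential. Let $C$ be the set of values
in $\Phi$. If $R$ is as in Theorem~\ref{thm:char}, then so is its closure under
$G_C$. We may therefore look for a union of types. For a type
$\tau\subseteq\Val^Y$, the set $\tau(\vec a)=\{\rho(\vec a)\mid\rho\in\tau\}$ is
again a type, and distinct types are disjoint. So we need a non-empty set $T$ of
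types satisfying $\Phi$ such that
\[
 \{\tau(\vec a_i)\mid\tau\in T\}=\{\tau(\vec b_i)\mid\tau\in T\}
 \quad\text{for all $i$.}
\]
Types have descriptions of exponential size, so there are doubly exponentially
many. Start with all types that satisfy $\Phi$. Repeatedly delete a type $\tau$
if, for some $i$, no remaining $\tau'$ has $\tau'(\vec a_i)=\tau(\vec b_i)$, or
no remaining $\tau'$ has $\tau'(\vec b_i)=\tau(\vec a_i)$. A suitable $T$ exists
if and only if some type survives. This takes doubly exponential time.

For $k=1$, consider the graph on the types satisfying $\Phi$ with an edge from
$\tau$ to $\tau'$ if $\tau(\vec b_1)=\tau'(\vec a_1)$. In a suitable $T$ every
type has a successor, so $T$ contains a cycle. Conversely, the types on a cycle
form a suitable $T$. A cycle can be guessed one type at a time in exponential
space, and Savitch's theorem removes the non-determinism.
\qed
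\end{proof}

If $X=\varnothing$ and $\Phi=\m{true}$, then Theorem~\ref{thm:char} says that
$\sim$-unifiability is syntactic unifiability. If all variables are logical,
then $Y=X$, and the two procedures above run in exponential time and polynomial
space, respectively.

\section{Unifiability of One Equation Modulo Subsumption}
\label{sec:sub}

In this section, let $P=\CT{X}{s\approx t}{\Phi}$. The two sides of a
$\sub$-unifier may have different shapes, so the expansion does not apply.
Instead, we follow the values through repeated applications of the equation.

\begin{definition}[Chain]
A \emph{chain} of $P$ is a sequence $(\sigma_n)_{n\in\mathbb N}$ of
substitutions respecting $P$ such that $t\sigma_n=s\sigma_{n+1}$ for all $n$.
\end{definition}
If $P$ is a constrained rewrite rule, its chains are the infinite rewrite
sequences in which every step applies this rule at the root.

\begin{lemma}
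\label{lem:chain}
Over a tame model, $P$ has a chain if and only if it has a $\sub$-unifier.
\end{lemma}
\begin{proof}
The terms $w\sigma_n$ of a chain form a $\sub$-stable set, so
Theorem~\ref{thm:mgu}\,(1) applies. Conversely, within a $\sub$-stable set every
finite initial part of a chain can be extended.
\qed
\end{proof}

\begin{definition}[Delay System]
A \emph{delay system} is a pair $(\Phi,\Delta)$, where $\Delta$ is a finite
subset of $X\times X\times\mathbb N$ with the numbers written in binary. A
\emph{solution} is a sequence $(\rho_n)_{n\in\mathbb N}$ in $\Val^X$ such that
every $\rho_n$ satisfies $\Phi$, and $\rho_n(x)=\rho_{n+d}(x')$ for all
$(x,x',d)\in\Delta$ and all $n$.
\end{definition}

\begin{example}[Cont'd from Example~\ref{ex:main}]
A chain of $P$ satisfies $\m g(y\sigma_n)=z\sigma_{n+1}=\m g(x\sigma_{n+2})$.
Thus the variable $z$ amounts to the triple $(y,x,2)$.
\end{example}

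We use the following result of Kapur, Musser, Narendran, and
Stillman~\cite{KMNS91} (see also~\cite{OS04}): given unsorted terms $u,v$, one
can decide in polynomial time whether $u\theta\eta=v\theta$ for some
substitutions $\theta,\eta$. Graphs with integer weights, as used in the next
proof, go back to their algorithm and to Devienne~\cite{D90}. Here they serve to
extract all equalities that a chain forces on the logical variables.

\begin{theorem}
\label{thm:delay}
There is a polynomial-time algorithm, independent of the model, that either
correctly reports that $P$ has no chain, or computes a delay system
$(\Phi,\Delta)$ that has a solution if and only if $P$ has a chain.
\end{theorem}
\begin{proof}
\emph{The unconstrained test.}
For a subterm $u$ of $s$ or $t$, let $u^\bullet$ be the unsorted term obtained
by replacing all logical variables by one fresh constant $\bullet$. Replacing
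all values in a chain of $P$ by $\bullet$ gives a chain of the unconstrained
equation $s^\bullet\approx t^\bullet$. We read the latter over a single term
sort and apply Corollary~\ref{cor:plain}, which gives
$s^\bullet\theta\eta=t^\bullet\theta$ for some $\theta,\eta$. The algorithm
reports that there is no chain if no such substitutions exist. Otherwise the
substitutions $\pi_n$ given by $z\pi_n=z\theta\eta^n$ satisfy
\begin{equation}
\label{eq:plain}
 t^\bullet\pi_n=s^\bullet\pi_{n+1}\quad\text{for all $n\in\mathbb N$.}
\end{equation}

\emph{The delay system.}
Let $V$ be the set of subterms of $s$ and $t$. We build a graph on $V$ whose
edges are triples $(u,v,d)$ with a weight $d\in\mathbb Z$; an edge may be
traversed backwards with weight $-d$. We also maintain a spanning forest, to
which a new edge is added if it joins two components. For $u,v$ in one
component, let $d(u,v)$ be the weight of the path from $u$ to $v$ in the forest.
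Once defined, this number does not change.

We begin with the edge $(t,s,1)$. As long as some component contains a pair of
non-variable terms $u=f(u_1,\dots)$ and $v=f'(v_1,\dots)$ that has not been
treated, we treat it as follows. If $f\neq f'$, we report that there is no
chain. Otherwise we add the edges $(u_i,v_i,d(u,v))$ for all $i$. At most
$|V|^2$ pairs are treated. Each edge added to the forest in this way at most
doubles the sum of its absolute weights, so all weights are bounded by $2^{|V|}$
in absolute value. The terms in a component have the same sort.

The \emph{defect} of an edge $(u,v,d)$ is $d-d(u,v)$. For components $K,K'$,
write $K\to K'$ if some term in $K$ has an argument in $K'$. Let $p_K\ge0$ be
the greatest common divisor of the defects of all edges in components $K_0$ with
$K_0\to^*K$; it is $0$ if there is no non-zero defect. For all $x,x'\in X$ in a
common component $K$ with $d(x,x')\ge0$, we put $(x,x',d(x,x'))$ and $(x,x,p_K)$
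into $\Delta$. All this takes polynomial time.

\emph{From a chain to a solution.}
Given a chain, say that $(u,v,d)$ \emph{holds} if $u\sigma_n=v\sigma_{n+d}$ for
all sufficiently large $n$. By induction on the construction, all edges and all
triples $(u,v,d(u,v))$ hold. In particular, the case $f\ne f'$ does not arise.
The integers $p$ for which $(u,u,p)$ holds form a subgroup of $\mathbb Z$. This
subgroup is the same for all terms in the component $K$ of $u$, it contains the
defects of the edges in $K$, and it is contained in the subgroup of each
argument of $u$. Hence it contains $p_K$. So all triples in $\Delta$ hold, and a
tail of $(\sigma_n|_X)_n$ is a solution.

\emph{From a solution to a chain.}
Let $(\rho_n)_n$ be a solution. Define an equivalence relation on
$V\times\mathbb N$ by letting $(u,n)\simeq(v,n')$ if $u$ and $v$ lie in the same
component $K$,
\[
 n'-n-d(u,v)\in p_K\mathbb Z,\qquad\text{and}\qquad
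 u^\bullet\pi_n=v^\bullet\pi_{n'} .
\]
It has the following properties.
\begin{itemize}
\item $(t,n)\simeq(s,n+1)$. This follows from~\eqref{eq:plain} and from the fact
that $p_K$ divides the defect of $(t,s,1)$.
\item If $(u,n)\simeq(v,n')$ for non-variable terms $u,v$, then they have the
same root symbol and $(u_i,n)\simeq(v_i,n')$ for all $i$. Indeed, the edge
$(u_i,v_i,d(u,v))$ lies in a component $K'$ such that $p_{K'}$ divides both
$p_K$ and the defect of this edge.
\item If $(x,n)\simeq(x',n')$ with $x,x'\in X$, then $\rho_n(x)=\rho_{n'}(x')$.
Indeed, by symmetry we may assume $d=d(x,x')\ge0$. Then
$\rho_n(x)=\rho_{n+d}(x')=\rho_{n'}(x')$ by the triples $(x,x',d)$ and
$(x',x',p_K)$.
\item No class contains both a logical variable and a non-variable term, because
$\bullet$ is fresh.
\end{itemize}
We assign a term to each class, by induction on the size of the term
$u^\bullet\pi_n$ shared by its members $(u,n)$. A class containing
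$(f(u_1,\dots),n)$ receives $f$ applied to the terms of the classes of the pairs
$(u_i,n)$. A class containing $(x,n)$ with $x\in X$ receives $\rho_n(x)$. Any
other class receives a variable of its sort. By the last three properties, this
is well defined. Let $z\sigma_n$ be the term of the class of $(z,n)$. By
induction on $u\in V$, the term of the class of $(u,n)$ is $u\sigma_n$. Hence
$t\sigma_n=s\sigma_{n+1}$ and $\sigma_n|_X=\rho_n$, so $(\sigma_n)_n$ is a
chain.
\qed
\end{proof}

\begin{corollary}
\label{cor:upper-sub}
Over a tame model, $\sub$-unifiability of one equation is in \EXPS.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:chain} and Theorem~\ref{thm:delay}, it suffices to decide
whether $(\Phi,\Delta)$ has a solution. Let $h$ be the maximum of $1$ and the
numbers in $\Delta$, and let $C$ be the set of values in $\Phi$. A \emph{window}
is a tuple $(\rho_0,\dots,\rho_h)$ such that $\rho_0$ satisfies $\Phi$ and
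$\rho_0(x)=\rho_d(x')$ for all $(x,x',d)\in\Delta$. Consider the graph on the
types of windows, with an edge from $\tau$ to $\tau'$ if the type of the last
$h$ entries of $\tau$ is that of the first $h$ entries of $\tau'$. A solution
gives an infinite path. Conversely, an infinite path can be realized window by
window: take any window of the next type, and move it by an element of $G_C$ so
that it overlaps the current one. Thus a solution exists if and only if the
graph has a cycle. Its vertices have descriptions of exponential size, so we
conclude as in Corollary~\ref{cor:upper}.
\qed
\end{proof}

\section{Complexity of Unifiability}
\label{sec:lower}

We now show that the three upper bounds are optimal. We only use a term sort
$\m T$ and symbols $\m e\colon\m{Bool}\to\m T$ and
$\m c\colon\m T\times\m T\to\m T$. The first step is to realize the exponential
delays that Theorem~\ref{thm:delay} allows for.

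\begin{definition}[Queue Terms]
Let $z_0,z_1,\dots$ be variables of sort $\m T$. For a term $a$ of sort $\m T$,
we define $\ell_0(a)=r_0(a)=a$ and
\[
 \ell_{i+1}(a)=\m c(\ell_i(a),z_i),\qquad r_{i+1}(a)=\m c(z_i,r_i(a)).
\]
\end{definition}
The same recursion defines the rotation of a powerlist~\cite{M94}, in which the
two subtrees hold the entries with even and with odd index.

\begin{lemma}
\label{lem:queue}
Let $a,b$ be terms of sort $\m T$ in which no $z_i$ occurs.
\begin{enumerate}
\item If $r_m(b)\sigma_n=\ell_m(a)\sigma_{n+1}$ for all $n\in\mathbb N$, then
$b\sigma_n=a\sigma_{n+2^m}$ for all $n\in\mathbb N$.
\item Suppose that $b\sigma_n=a\sigma_{n+2^m}$ for all $n\in\mathbb Z$. For
$i=0,\dots,m-1$ in turn, define
$z_i\sigma_n=r_i(b)\sigma_{n-2^{m-1-i}}$. Then
$r_m(b)\sigma_n=\ell_m(a)\sigma_{n+1}$ for all $n\in\mathbb Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E_i$ be the statement that $r_i(b)\sigma_n=\ell_i(a)\sigma_{n+2^{m-i}}$ for
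all $n$. With $d=2^{m-1-i}$, the statement $E_{i+1}$ says that
\[
 z_i\sigma_n=\ell_i(a)\sigma_{n+d}\quad\text{and}\quad
 r_i(b)\sigma_n=z_i\sigma_{n+d}\quad\text{for all $n$.}
\]
These equations give $r_i(b)\sigma_n=\ell_i(a)\sigma_{n+2d}$, which is $E_i$.
Hence $E_m$ implies $E_0$, which proves (1). In (2) the second equation holds by
definition, and then $E_i$ implies the first. Hence $E_0$ implies $E_m$.
\qed
\end{proof}

We store a configuration of an exponential-space machine in the queue. A unifier
has no designated starting point, so a clock restarts the machine at regular
intervals. A second equation expresses universal branching, as an additional
inclusion atom does in~\cite{HKMV19}.

\begin{theorem}
\label{thm:lower}
Over any model, $\sim$-unifiability and $\sub$-unifiability of one equation are
\EXPS-hard, and $\sim$-unifiability of two equations is \TEXP-hard. This holds
even if all logical variables have sort $\m{Bool}$, the constraint is
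propositional, and every side is a linear term over $\m c$ and $\m e$.
\end{theorem}
\begin{proof}
\emph{Machines.}
Every language in \TEXP{} is decided by an alternating one-tape Turing machine
that uses exponential space and halts on all branches~\cite{CKS81}. For a given
input, we write configurations as words $a_0\cdots a_{L-1}$ over a fixed
alphabet, with end markers $a_0$ and $a_{L-1}$. Here $L=2^m+1$, where $m$ is
polynomial in the input length and large enough for every branch to halt in
fewer than $2^L$ steps.

We view the computation as a game. In each round the opponent chooses a bit
$\beta$, and then the player chooses a bit $\varepsilon$. The end markers stay,
and every other $a_j$ is replaced by
$\delta(\beta,\varepsilon,a_{j-1},a_j,a_{j+1})$ for a fixed function $\delta$.
Universal states consult $\beta$, existential states consult $\varepsilon$, and
halting configurations do not change. A symbol is \emph{rejecting} if it carries
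the rejecting state. If the input is accepted, the player has a strategy that
avoids rejecting symbols forever. Otherwise the opponent has a strategy,
depending only on the current configuration, that forces a rejecting symbol in
fewer than $2^L$ rounds. For a language in \EXPS{} we take a deterministic
machine, so that $\delta$ ignores both bits.

\emph{The problems.}
A \emph{letter} consists of a column $\m{col}\in\{0,\dots,L-1\}$, a symbol
$\m{sym}$, and five bits: a clock bit $\m{clk}$, a carry $\m{car}$, a restart
flag $\m{new}$, and the choices $\m{opp}$ and $\m{pl}$. We encode letters by
$q=O(m)$ Booleans. We write $(u_1,\dots,u_n)$ for
$\m c(u_1,\m c(\dots,u_n))$, and $\m e(\vec x)$ for
$(\m e(x_1),\dots,\m e(x_q))$. Let $\vec y,\vec u,\vec x_+,\vec x_0,\vec x_-$ be
disjoint sequences of $q$ Boolean variables, and put
\begin{align*}
 s&=(\m e(\vec u),\ \ell_m(\m e(\vec x_+)),\ \m e(\vec x_0),\ \m e(\vec x_-)),\\
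 t&=(\m e(\vec y),\ r_m(\m e(\vec y)),\ \m e(\vec x_+),\ \m e(\vec x_0)).
\end{align*}
Let $\varphi$ say that the five sequences encode letters $y,u,x_+,x_0,x_-$ that
satisfy the following conditions.
\begin{itemize}
\item[(a)] $y.\m{col}=(u.\m{col}+1)\bmod L$.
\item[(b)] $y.\m{clk}+2\cdot y.\m{car}$ equals $x_0.\m{clk}+1$ if
$y.\m{col}=0$, and $x_0.\m{clk}+u.\m{car}$ otherwise.
\item[(c)] If $y.\m{col}=0$, then $y.\m{new}=u.\m{car}$. Otherwise $y$ and $u$
agree on $\m{new}$, $\m{opp}$, and $\m{pl}$.
\item[(d)] If $y.\m{new}=1$ or $y.\m{col}\in\{0,L-1\}$, then $y.\m{sym}$ is the
symbol of the initial configuration in column $y.\m{col}$. Otherwise
\[
 y.\m{sym}=\delta(y.\m{opp},y.\m{pl},x_-.\m{sym},x_0.\m{sym},x_+.\m{sym}).
\]
\item[(e)] $y.\m{sym}$ is not rejecting.
\end{itemize}
The problem $P_1$ has the equation $s\approx t$ and the constraint $\varphi$.
The problem $P_2$ has the additional equation
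\[
 (s,\m e(y.\m{opp}))\approx(s,\m e(b))
\]
with a new Boolean variable $b$. Its constraint says in addition that
$b\neq y.\m{opp}$ if and only if $y.\m{col}=0$. In both problems the logical
variables are exactly the Boolean ones. The problems are computable in
polynomial time. Each $z_i$ occurs once in each side, so the sides become linear
when the problems are made pattern-general.

Let $P$ be $P_1$ in the deterministic case and $P_2$ in the alternating case. We
show that $P$ has no $\sub$-stable set if the input is rejected, and a
$\sim$-unifier if the input is accepted. This proves all three claims.

\emph{Chains encode plays.}
Let $(\sigma_n)_{n\in\mathbb N}$ be substitutions that respect $P$ and satisfy
$t\sigma_n=s\sigma_{n+1}$. Let $y_n$ be the letter $\vec y\sigma_n$. By
Lemma~\ref{lem:queue}\,(1), for $n>L$ we have
\begin{equation}
\label{eq:taps}
 \vec u\sigma_n=y_{n-1},\quad \vec x_+\sigma_n=y_{n-L+1},\quad
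 \vec x_0\sigma_n=y_{n-L},\quad \vec x_-\sigma_n=y_{n-L-1}.
\end{equation}
By (a), a tail of $(y_n)_{n>L}$ splits into \emph{rows}, that is, blocks with
columns $0,\dots,L-1$. The \emph{clock} of a row is the number given by its
$\m{clk}$ bits, least significant bit first. By (b), from the second row on, the
clock is the previous clock plus one modulo $2^L$, and the last carry of a row
is $1$ exactly if its clock is $0$. By (c), the bits $\m{new}$, $\m{opp}$, and
$\m{pl}$ are constant on each row, and from the third row on, $\m{new}=1$
exactly if the clock is $1$. Hence the sequence contains an \emph{epoch}: $2^L$
consecutive rows with clocks $1,2,\dots,2^L-1,0$, of which exactly the first has
$\m{new}=1$. By (d) and~\eqref{eq:taps}, the symbols of an epoch spell a play of
$2^L-1$ rounds from the initial configuration. The choices that lead to a row
are its bits $\m{opp}$ and $\m{pl}$. By (e), the play contains no rejecting
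symbol.

\emph{Rejected inputs.}
Suppose that $S$ is $\sub$-stable. Call $\sigma$ \emph{good} if it respects $P$
and $w\sigma\in S$. By the first equation, for every good $\sigma$ there is a
good $\sigma'$ with $s\sigma'=t\sigma$. In the deterministic case we thus obtain
a sequence as above, and its epoch shows that the input is accepted.

In the alternating case, suppose that $\sigma'$ is good and $\vec y\sigma'$ has
column $0$. By the second equation, there is a good $\sigma''$ with
$s\sigma''=s\sigma'$ and the opposite bit $y.\m{opp}$. By (a), $\vec y\sigma''$
has column $0$ as well. So while constructing the sequence we can choose the bit
$\m{opp}$ of each row freely, knowing all earlier letters. We choose it by the
opponent's strategy whenever the preceding $L$ letters spell a configuration on
which that strategy is defined. If the input is rejected, every epoch then
contains a rejecting symbol, which is a contradiction.

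\emph{Accepted inputs.}
Fix a winning strategy of the player. Consider all epochs of the following kind.
The carries are as in (b), where the clock before the first row is taken to be
$0$. The first row spells the initial configuration, and its bits $\m{opp}$ and
$\m{pl}$ are arbitrary. In every later row, $\m{opp}$ is arbitrary, $\m{pl}$ is
the answer of the strategy, and the symbols spell the resulting configuration.
Let $\mathcal W$ be the set of all sequences $(y_n)_{n\in\mathbb Z}$ that are
concatenations of such epochs.

For $(y_n)_n\in\mathcal W$, define $\sigma_n$ by $\vec y\sigma_n=y_n$
and~\eqref{eq:taps}, with $b\sigma_n$ given by the constraint and $z_i\sigma_n$
given by Lemma~\ref{lem:queue}\,(2). Then $\sigma_n$ respects $P$ and
$t\sigma_n=s\sigma_{n+1}$ for all $n\in\mathbb Z$. By induction on $i$, the term
$z_i\sigma_n$ is a complete binary $\m c$-tree of depth $i$ whose leaves are
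terms $\m e(y_j)$ with $j<n$. In particular, $s\sigma_n$ depends only on the
letters $y_j$ with $j<n$.

Let $S$ be the set of all terms $w\sigma_n$ obtained in this way. As $n$ ranges
over $\mathbb Z$, we have $\lhs_1(S)=\rhs_1(S)$. For the second equation,
consider some $w\sigma_n\in S$. If $y_n.\m{col}\neq0$, then $\sigma_n$ makes the
two sides of that equation identical. Otherwise keep the letters before $n$,
flip the bit $\m{opp}$ of the row that begins at $n$, and continue according to
the strategy. This gives a member of $\mathcal W$ whose substitution $\sigma'_n$
satisfies $s\sigma_n'=s\sigma_n$ and exchanges the values of $y.\m{opp}$
and~$b$. Hence $\lhs_2(S)=\rhs_2(S)$, and $S$ is $\sim$-stable.

Finally, the members of $S$ are ground terms that differ only in Boolean values.
So $S=\CT YuR$ for a finite relation $R$, and this is a $\sim$-unifier of $P$.
\qed
\end{proof}

We can now state our main result.

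\begin{theorem}
\label{thm:main}
Let $\xM$ be a tame model.
\begin{enumerate}
\item For one equation, $\sim$-unifiability and $\sub$-unifiability are
\EXPS-complete.
\item For $k$ equations, where $k\ge2$ is fixed or part of the input,
$\sim$-unifiability is \TEXP-complete and $\sub$-unifiability is undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
Repeating an equation does not affect unifiability, so lower bounds for two
equations hold for every $k\ge2$. The completeness results then follow from
Corollaries~\ref{cor:upper} and~\ref{cor:upper-sub} and
Theorem~\ref{thm:lower}. For the last claim we use that, given unsorted terms
$s_1,t_1,s_2,t_2$, it is undecidable whether some $\theta$ makes $t_i\theta$ an
instance of $s_i\theta$ for $i=1,2$~\cite{KTU93,D22}. Read these terms over a
single term sort, and let $P=\CT{\varnothing}{w}{\m{true}}$. If $\theta$ exists,
then $\CT{\varnothing}{w\theta}{\m{true}}$ is a $\sub$-unifier of $P$. The
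converse is Corollary~\ref{cor:plain}.
\qed
\end{proof}

\begin{corollary}
\label{cor:rule}
Over a tame model, the following are equivalent for a constrained rewrite rule.
\begin{enumerate}
\item There is an infinite sequence of root steps with this rule.
\item There is a satisfiable constrained term $A$ such that the rule rewrites
every member of $\inst A$ at the root to a member of $\inst A$.
\end{enumerate}
Deciding these conditions is \EXPS-complete. Hardness holds for left- and
right-linear rules with propositional constraints.
\end{corollary}
\begin{proof}
Clearly (2) implies (1). If (1) holds, then by Lemma~\ref{lem:chain} the rule,
read as a problem, has a $\sub$-unifier $U$, and we take $A=\lhs_1(U)$. By the
same lemma, the complexity is that of $\sub$-unifiability of one equation. For
hardness, note that the pattern-general form of $P_1$ is a rule: its left-hand
side is rooted by a term symbol, and the variables that occur only on the right
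are logical.
\qed
\end{proof}

Corollary~\ref{cor:rule} extends the loop test of~\cite{KMNS91} to constrained
rules over tame models. It also shows that adding Boolean constraints takes this
test from polynomial time to exponential space.

\section{Conclusion}

We introduced unification of existentially constrained terms modulo equivalence
and modulo subsumption. Over arbitrary models, we reduced unifiability modulo
equivalence, and the existence of a chain for one equation, to conditions on
values alone. Over tame models, solvable problems have most general unifiers.
Unifiability of one equation is then \EXPS-complete for both relations, and
unifiability of several equations modulo equivalence is \TEXP-complete. The last
problem is decidable, in contrast to its counterpart for subsumption, because
equivalent pattern-general terms have the same shape.

Over linear integer arithmetic the problems are undecidable, but
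Theorems~\ref{thm:char} and~\ref{thm:delay} still apply. It remains for future
work to identify arithmetic fragments, such as conjunctions of difference
constraints, for which the resulting conditions can be decided.

\end{document}
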